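# Multiparameter Time-Rescaled Brownian Bridges with Closed-Form Karhunen–Loève Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chhabra, Goswami and Haridas gave time rescales of the Brownian bridge whose Karhunen–Loève (KL) eigenvalues have the form $C/n^2$, and asked for multiparameter analogues. For every $d\ge2$, we construct an infinite-parameter family of coordinatewise time rescales $t\mapsto\int_0^tf_i^2(s)\,ds$, with $f_i>0$ almost everywhere, under which the $d$-parameter Brownian bridge has exactly the eigenvalues $C/n^2$, $n\ge2$. The multiplicity is $1$ for even $n$ and $\tau_d(n)-1$ for odd $n$, where $\tau_d$ is the $d$-fold divisor function. The $f_i$ are defined through an inverse spectral problem rather than by elementary formulas. Some irregularity is unavoidable: if all the $f_i$ have bounded variation and are bounded away from zero, then, for every $C$, infinitely many eigenvalues are not of this form. Finally, allowing weights that need not be finite or absolutely continuous, we obtain a consistent product-weighted Cramér–von Mises test on the cube whose limit law is the classical univariate one.

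## 1. Introduction

The Karhunen–Loève (KL) expansion writes a centered Gaussian process in the eigenbasis of its covariance operator. The eigenvalues determine the law of the squared $L^2$-norm of the process. For the Brownian bridge they are $1/(k\pi)^2$, and this gives the limit law of the Cramér–von Mises (CvM) statistic.

A few time-rescaled Brownian bridges (TRBBs) also have explicit expansions. Power rescales lead to Bessel functions [7]. In [5], Chhabra, Goswami and Haridas study the rescales $t\mapsto\int_0^tf^2(s)\,ds$ with $f(t)=(at+b-\min(0,a))^{-2/3}$, and obtain the eigenvalues $(\int_0^1f)^2/(k\pi)^2$. After a change of variable, this family corresponds to the isospectral strings of Borg [4]. The concluding section of [5] asks for a diverse class of multiparameter rescalings with a tractable KL basis, with a view to multivariate inference.

The limit of the uniform empirical process on $[0,1]^d$ is the $d$-parameter Brownian bridge, or pinned Brownian sheet. It should be distinguished from the Brownian pillow, whose covariance is a tensor product and whose expansion follows from the case $d=1$; see [3, 6, 8]. The covariance of the pinned sheet is a rank-one perturbation of a tensor product. Its spectrum was studied for $d=2$ in [9] and for $d=3$ in [16], and its leading eigenvalue is obtained numerically from a transcendental equation. An account of this problem is given in [18, Sec. 6]. We are not aware of an earlier coordinatewise time rescale, for any $d\ge2$, that puts all the eigenvalues in closed form.

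In this work, we examine how far the eigenvalue formula of [5] extends to $d\ge2$. The answer depends on the regularity of the rescale.

1. For an infinite-parameter family of functions $f_1,\dots,f_d\in L^2[0,1]$, positive almost everywhere, all eigenvalues have the form $C/n^2$ with explicit multiplicities (Theorem 5.1). The eigenfunctions have explicit coefficients in a tensor basis. We do not have elementary formulas for the $f_i$ or for that basis.
2. This is impossible if all the $f_i$ have bounded variation and are bounded away from zero (Theorem 6.1). In particular, it is impossible for products of the rescales in [5].
3. For suitable atomless weights of full support, not required to be finite or absolutely continuous, the eigenvalues are $1/(k\pi)^2$ and all are simple (Theorem 5.3).

The construction rests on the fact that spectral data multiply under tensor products. Once they are indexed by odd integers, this multiplication is Dirichlet convolution. We therefore factor the data of Brownian motion into $d$ convolution factors, and realize each factor by the inverse spectral theory of Stieltjes and Krein.

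The main difficulty is that this theory does not guarantee an absolutely continuous, or even a continuous, time rescale. Bessonov [1] proved absolute continuity for even spectral measures that are sampling for a Paley–Wiener space. Our measures are not sampling, because their average density tends to zero. We prove a criterion that covers them in Theorem 4.1. The idea of controlling local oscillations of a string by a logarithmic integral of its spectral data comes from Bessonov and Denisov [2].

Section 2 fixes the notation and states the results that we quote. Section 3 reduces the multiparameter problem to a factorization, and Section 4 constructs time rescales with prescribed spectral data. The examples are given in Section 5 and the lower bound in Section 6. Section 7 treats the test for uniformity, and Section 8 concludes.

## 2. Notations

Let $\mathbb O$ be the set of odd positive integers, and let $\tau_d(n)$ be the number of ordered factorizations $n=n_1\cdots n_d$. The letter $p$ denotes a prime. We write $X\ll Y$ for $X=O(Y)$, and $X\asymp Y$ if $X\ll Y\ll X$. For $w:\mathbb O\to[0,\infty)$, put
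$$L(w):=\sum_{n\in\mathbb O}\frac{w(n)}{n^2},\qquad h_w(z):=\frac4\pi\sum_{n\in\mathbb O}\frac{w(n)\,z}{z^2+n^2}.$$
If $L(w)<\infty$, then $h_w$ has residue $2w(n)/\pi$ at $\pm in$, and $h_w(y)=o(y)$ as $y\to+\infty$. For $w\equiv1$, we have $h_w(z)=\tanh(\pi z/2)$.

A *weight* is a nonzero Borel measure $\nu$ on $(0,1]$ with $\int t\,d\nu<\infty$. Let $\mathscr K_\nu$ be the operator on $L^2(\nu)$ with kernel $s\wedge t$. It is positive, injective and of trace class, and its eigenvalues $\kappa_j$ are simple [13]. The orthonormal eigenfunctions $e_j$ extend continuously to $[0,1]$ through the eigenvalue equation, and we choose their signs so that $e_j(1)>0$. The *masses* of $\nu$ are $m_j:=\kappa_je_j(1)^2$. They sum to $1$ when $1$ lies in the support of $\nu$. The eigenvalue equation at the point $1$ gives
$$\int t\,e_j(t)\,d\nu(t)=\sqrt{\kappa_jm_j}.\tag{2.1}$$
We say that $\nu$ has *profile* $(c,w)$ if its eigenvalues and masses are
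$$\kappa_n=\frac c{n^2},\qquad m_n=\frac{w(n)}{n^2L(w)},\qquad n\in\mathbb O,\ w(n)>0.$$

Put $R(\mathbf t):=t_1\cdots t_d$. The $d$-parameter Brownian bridge $\mathbf B$ is the centered Gaussian process on $[0,1]^d$ with covariance $\prod_i(s_i\wedge t_i)-R(\mathbf s)R(\mathbf t)$. Given weights $\nu_1,\dots,\nu_d$, its covariance operator on $L^2(\nu_1\otimes\dots\otimes\nu_d)$ is
$$\mathscr C=\mathscr K-\langle\cdot,R\rangle R,\qquad \mathscr K:=\mathscr K_{\nu_1}\otimes\dots\otimes\mathscr K_{\nu_d}.\tag{2.2}$$

A *time rescale* is a function $F(t)=\int_0^tf^2(s)\,ds$ on $[0,1]$ with $f>0$ almost everywhere and $F(1)=1$. Its weight $\nu_F$ is the image of Lebesgue measure under $F$. We identify $L^2(\nu_F)$ with $L^2[0,1]$ by the unitary map $g\mapsto g\circ F$. Then $\mathscr K_{\nu_F}$ has kernel $F(s\wedge t)$, and (2.2) is the covariance operator on $L^2([0,1]^d)$ of the multiparameter TRBB
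$$Y(\mathbf t):=\mathbf B\bigl(F_1(t_1),\dots,F_d(t_d)\bigr).\tag{2.3}$$

By a *system* we mean a pair of measurable functions $a,b\ge0$ on a finite interval $[0,\ell]$, with $a+b=1$, together with the equations
$$u'=z\,a\,v,\qquad v'=z\,b\,u,\qquad z\in\mathbb C.\tag{2.4}$$
Let $M(x,z)$ be the fundamental matrix with $M(0,z)=I$. It has determinant $1$, and its entries are entire in $z$ with nonnegative Taylor coefficients. From now on, $(u,v)$ is its second column, so that $u(0,z)=0$ and $v(0,z)=1$. We write
$$U(z):=u(\ell,z),\quad D(z):=v(\ell,z),\quad \tilde U(z):=M_{21}(\ell,z),\quad \theta(x):=\int_0^x\sqrt{ab}.$$

We use the following known results.

**(A) Krein's correspondence and its continuity** [13, 14, 15]. Given distinct $\kappa_j>0$ with $\sum\kappa_j<\infty$, and $m_j>0$ with $\sum m_j=1$, exactly one weight has these eigenvalues and masses. Within this class, pointwise convergence of the functions $s\mapsto\sum_jm_j/(1+s\kappa_j)$ on $(0,\infty)$ implies vague convergence of the weights on $(0,1]$. (The corresponding string has length $1$ and mass function $x\mapsto\nu([1-x,1])$.)

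**(B) Stieltjes' continued fraction** [11, Supplement II]. If $c_j>0$ and the $\omega_j>0$ are distinct, there are $\alpha_j,\beta_j>0$ such that
$$\sum_{j=1}^k\frac{c_jz}{z^2+\omega_j^2}=1/\bigl(\beta_kz+1/(\alpha_kz+\dots+1/(\beta_1z+1/(\alpha_1z)))\bigr).$$

**(C) The Krein–de Branges formula** [19, Sec. 6]. The matrix function $M(x,\cdot)$ has exponential type $\theta(x)$.

**(D) Mean values.** If $h$ is multiplicative and $0\le h(p^k)\le(k+1)^A$ for a constant $A$, then
$$\sum_{n\le x}h(n)\ll x\exp\Bigl(\sum_{p\le x}\frac{h(p)-1}p\Bigr),\qquad x\ge2.$$
This is [12, Thm. 01] combined with Mertens' estimate $\sum_{p\le x}1/p=\log\log x+O(1)$.

## 3. Reduction to the one-parameter bridge

In this section, we show that (2.2) can be diagonalized whenever the profiles of the coordinates factor the constant sequence.

**Theorem 3.1.** *Let $\nu_i$ have profile $(c_i,w_i)$ and eigenfunctions $e_{i,n}$, and put $C:=c_1\cdots c_d$. Assume that*
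$$\sum_{n_1\cdots n_d=n}w_1(n_1)\cdots w_d(n_d)=1\qquad\text{for all }n\in\mathbb O.\tag{3.1}$$
*For $n\in\mathbb O$, let $\mathcal H_n$ be the span of the functions $e_{1,n_1}\otimes\dots\otimes e_{d,n_d}$ with $n_1\cdots n_d=n$ and all $w_i(n_i)>0$. Summing over these tuples, define*
$$E_n:=\sum\sqrt{w_1(n_1)\cdots w_d(n_d)}\;e_{1,n_1}\otimes\dots\otimes e_{d,n_d}.$$
*Then $\mathscr C=Cn^{-2}$ on $\mathcal H_n\ominus E_n$ for odd $n$. For even $k\ge2$, the function*
$$\Phi_k:=\frac4\pi\sum_{n\in\mathbb O}\frac{k}{n^2-k^2}\,E_n\tag{3.2}$$
*is a unit eigenfunction with eigenvalue $Ck^{-2}$. These subspaces and functions together span $L^2(\nu_1\otimes\dots\otimes\nu_d)$.*

*Proof.* The whole space is the orthogonal sum of the $\mathcal H_n$, and $\mathscr K=Cn^{-2}$ on $\mathcal H_n$. By (3.1), each $E_n$ is a unit vector and $\prod_iL(w_i)=\pi^2/8$. Hence (2.1) gives
$$R=\frac{\sqrt{8C}}\pi\sum_{n\in\mathbb O}\frac{E_n}{n^2}.$$
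Thus $\mathscr C=\mathscr K$ on each $\mathcal H_n\ominus E_n$. On the closed span of the $E_n$, the operator $\mathscr C/C$ has the matrix
$$\frac{\delta_{nn'}}{n^2}-\frac8{\pi^2n^2n'^2},\qquad n,n'\in\mathbb O.$$

This matrix depends neither on $d$ nor on the weights. We may therefore diagonalize it in the case $d=1$ with Lebesgue weight, where $w\equiv1$, $C=4/\pi^2$ and $E_n(t)=(-1)^{(n-1)/2}\sqrt2\sin(n\pi t/2)$. In that case $\mathscr C$ is the covariance of the standard bridge. Its eigenfunctions $\sqrt2\sin(k\pi t/2)$, with $k$ even, are complete and have eigenvalues $C/k^2$. Their inner products with $E_n$ equal $(-1)^{k/2}\,4k/(\pi(n^2-k^2))$, which gives (3.2). ∎

It remains to find time rescales with given profiles.

## 4. Time rescales with prescribed spectral data

For $w:\mathbb O\to(0,\infty)$ and real $r$, define
$$S_r(y):=\sum_{n\in\mathbb O}w(n)^r\frac y{y^2+n^2}.$$

**Theorem 4.1.** *Let $w:\mathbb O\to(0,\infty)$ satisfy $L(w)+L(1/w)<\infty$. Assume that, for some $r\in(0,1/2]$,*
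$$S_r(y)\,S_{-r}(y)\ll(\log y)^{r/4},\qquad y\ge2.\tag{4.1}$$
*Then there is a time rescale $F(t)=\int_0^tf^2$ whose weight has profile $(c,w)$, where*
$$c=\Bigl(\frac2\pi\int_0^1f\Bigr)^2,\qquad\int_0^1f=\frac{\pi^2}{8\sqrt{L(w)L(1/w)}}.\tag{4.2}$$

We need two lemmas. The first passes from a system to a time rescale, and the second constructs the system. Both use classical arguments from the theory of strings.

**Lemma 4.2.** *Suppose that a system has $U/D=h_w$, where $w\ge0$ and $0<L(w)<\infty$. If $w(n)>0$, then at $z=\pm in$,*
$$\int_0^\ell a|v|^2=\int_0^\ell b|u|^2=\frac{\pi|U(in)|^2}{4w(n)}.\tag{4.3}$$
*If also $ab>0$ almost everywhere, there is a time rescale with profile $(c,w)$, where $c=(\int_0^\ell a\int_0^\ell b)^{-1}$ and $\int_0^1f=\theta(\ell)\sqrt c$.*

*Proof.* The functions $U$ and $D$ have no common zero, so the zeros of $D$ are the poles of $h_w$. At such a point, $u$ is purely imaginary and $v$ is real. With a dot denoting $\partial_z$, (2.4) gives
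$$(uv)'=z(av^2+bu^2),\qquad(\dot uv-u\dot v)'=av^2-bu^2.\tag{4.4}$$
The first identity shows that the two integrals in (4.3) are equal. The second shows that their sum is $-U\dot D$. Since $U/\dot D=2w(n)/\pi$, (4.3) follows.

Now let $ab>0$ almost everywhere. The map $t(x):=\int_0^xb/\int_0^\ell b$ is a homeomorphism onto $[0,1]$ with absolutely continuous inverse. Define $F(t(x)):=\int_0^xa/\int_0^\ell a$. Then $F$ is a time rescale with
$$f^2(t(x))=\frac{a(x)\int_0^\ell b}{b(x)\int_0^\ell a}\quad\text{a.e.},$$
and hence $\int_0^1f=\theta(\ell)\sqrt c$.

In the variable $x$, the eigenvalue equation with eigenvalue $c/\omega^2$ is equivalent to (2.4) at $z=i\omega$, with first component vanishing at $0$ and second component vanishing at $\ell$. It therefore has a nonzero solution exactly when $D(i\omega)=0$, and the eigenfunction is then proportional to $u$. By (4.3), $e_n(1)^2=\frac4\pi w(n)\int_0^\ell b$. Since $\int_0^\ell a=\dot U(0)=\frac4\pi L(w)$, the masses are as claimed. ∎

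**Lemma 4.3.** *If $w>0$ and $L(w)+L(1/w)<\infty$, there is a system with*
$$D(z)=\cosh(\pi z/2),\qquad U=D\,h_w,\qquad\tilde U=D\,h_{1/w}.\tag{4.5}$$

*Proof.* Apply (B) to $h_{w_N}$, where $w_N:=w\mathbf 1_{\{n\le N\}}$. Take $(a_N,b_N)$ equal to $(1,0)$ and $(0,1)$ alternately on consecutive intervals of lengths $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$. This system has $U_N/D_N=h_{w_N}$. Its entry $D_N$ is an even polynomial of degree $2k$ with $D_N(0)=1$, so
$$D_N(z)=\prod_{n\in\mathbb O,\ n\le N}(1+z^2/n^2).$$
The polynomial $\tilde U_N$ is odd and of smaller degree, and $U_N\tilde U_N=-1$ at the zeros of $D_N$. Moreover,
$$\dot D_N(in)=\pm\frac{i\pi}{2\gamma_{N,n}},\qquad\gamma_{N,n}:=\prod_{j\in\mathbb O,\ j>N}(1-n^2/j^2)\in(0,1).$$
Comparing residues gives $\tilde U_N/D_N=h_{\tilde w_N}$ with $\tilde w_N(n)=\gamma_{N,n}^2w(n)^{-1}\mathbf 1_{\{n\le N\}}$.

The length of this system is $\frac4\pi(L(w_N)+L(\tilde w_N))$, which increases to $\ell:=\frac4\pi(L(w)+L(1/w))$. Extend $a_N,b_N$ by zero to $[0,\ell]$, and take weak-$*$ limits $a,b$ in $L^\infty$ along a subsequence. Then $a,b\ge0$ and $a+b=1$.

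The $j$-th Taylor coefficient of each matrix entry is an iterated integral of $a_N$ and $b_N$, bounded by $\ell^j/j!$. It converges to the corresponding integral of $a$ and $b$, because tensor products of bounded weak-$*$ convergent sequences converge weak-$*$. Thus the fundamental matrices converge, and (4.5) follows by dominated convergence. ∎

*Proof of Theorem 4.1.* Take the system of Lemma 4.3. It has $\int_0^\ell a=\frac4\pi L(w)$ and $\int_0^\ell b=\frac4\pi L(1/w)$. By Lemma 4.2, it suffices to prove that $\theta(\ell)=\pi/2$ and that $ab>0$ almost everywhere.

We also use the reflected system $\tilde a(x):=b(\ell-x)$, $\tilde b(x):=a(\ell-x)$, and mark its quantities with a tilde. Its fundamental matrix at $\ell$ is the transpose of $M(\ell,z)$, so it satisfies (4.5) with $w$ and $1/w$ exchanged. Differentiation in $x$ shows that
$$u(x,z)\,\tilde u(\ell-x,z)+v(x,z)\,\tilde v(\ell-x,z)=D(z).\tag{4.6}$$
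For real $y>0$, define
$$g_y(x):=u(x,y)\,v(x,y)\,e^{-2y\theta(x)}.$$
This function is nondecreasing, since $g_y'=y(\sqrt a\,v-\sqrt b\,u)^2e^{-2y\theta}$. We shall show that it grows very little in the interior of $[0,\ell]$, and that this forces $ab>0$.

*Step 1: the endpoints.* The type of each entry of $M(\ell,\cdot)$ is determined by its growth on the positive axis. By (4.5) and $M_{11}=(1+U\tilde U)/D$, the matrix has type $\pi/2$. Hence $\theta(\ell)=\pi/2$ by (C).

Suppose that $\theta(x)=0$ for some $x>0$. Since $v(\cdot,y)\ge1$,
$$y\int_0^xa\le g_y(x)\le g_y(\ell)\le h_w(y)=o(y).$$
So $a=0$ and $b=1$ almost everywhere on $[0,x]$. This gives $\tilde U(y)\ge xyD(y)$, contradicting $h_{1/w}(y)=o(y)$. Applying the same argument to the reflected system, we get
$$0<\theta(x)<\pi/2,\qquad0<x<\ell.\tag{4.7}$$

Fix $\varepsilon\in(0,\pi/12)$. In the rest of the proof, implied constants may depend on $w$, $r$ and $\varepsilon$.

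*Step 2: an upper bound for $g_y$.* We claim that
$$g_y(x)\ll S_r(y)^{1/r}\qquad\text{if }y\ge2\text{ and }\theta(x)\le\pi/2-2\varepsilon.\tag{4.8}$$
Choose $x_*$ with $\theta(x_*)=\pi/2-\varepsilon$, and put
$$\Psi_x(z):=\bigl(a(x)|v(x,z)|^2+b(x)|u(x,z)|^2\bigr)\,e^{-2\theta(x)(\operatorname{Re}z-1)}.$$
On the line $\operatorname{Re}z=1$, we have $(\operatorname{Re}u\bar v)'=a|v|^2+b|u|^2$ and $n\le2|z||z\pm in|$. Therefore
$$\int_0^\ell(a|v|^2+b|u|^2)=|D(z)|^2\operatorname{Re}h_w(z)\ll|z|^3.$$
By (2.4) and the Cauchy–Schwarz inequality, $|u|+|v|\ll|z|^3$ on this line, uniformly in $x$.

Write $\operatorname{sinc}\zeta:=\sin\zeta/\zeta$, and fix an integer $K\ge\max(4,1/r)$. For $x\le x_*$ and real $\eta$, the entire function
$$\zeta\mapsto u(x,i\zeta)\operatorname{sinc}^K\bigl(\varepsilon(\zeta-\eta+i)/K\bigr)$$
has type at most $\pi/2$ by (C), and is square integrable on the line $\operatorname{Im}\zeta=-1$. It thus belongs to the Paley–Wiener space of type $\pi/2$. The sampling theorem, with nodes at the odd integers and evaluated at $\zeta=\eta-i$, gives
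$$u(x,1+i\eta)=\sum_{n\in2\mathbb Z+1}c_n(\eta)\,u(x,in),\qquad|c_n(\eta)|\ll\bigl(1+(n-\eta)^2\bigr)^{-K/2}.$$
The coefficients do not depend on $x$, and the same formula holds for $v$.

By (4.5), $|U(in)|=w(|n|)$. So (4.3) gives $\int_0^\ell(a|v|^2+b|u|^2)=\pi w(|n|)/2$ at $z=in$. Minkowski's inequality and the subadditivity of $t\mapsto t^{2r}$ now yield
$$\int_0^{x_*}\Psi_x(1+i\eta)\,dx\ll\Gamma(\eta)^{1/r},\qquad\Gamma(\eta):=\sum_{n\in2\mathbb Z+1}\frac{w(|n|)^r}{1+(n-\eta)^2}.\tag{4.9}$$

Let $P_y$ be the centered Cauchy distribution with scale $y-1$. The function $\log\Gamma$ is $P_y$-integrable, and the semigroup property of the Poisson kernel gives $\int\Gamma\,dP_y=2S_r(y)$. The function $\log\Psi_x$ is subharmonic. By (C) and the Phragmén–Lindelöf principle, $\Psi_x(z)\ll|z|^6$ for $\operatorname{Re}z\ge1$. Hence $\log\Psi_x$ is majorized in this half-plane by its Poisson integral. Applying Jensen's inequality to $\Gamma$ and to $\Psi_x\Gamma^{-1/r}$, we get
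$$\Psi_x(y)\le\exp\int\log\Psi_x(1+i\eta)\,dP_y(\eta)\le\bigl(2S_r(y)\bigr)^{1/r}\int\frac{\Psi_x(1+i\eta)}{\Gamma(\eta)^{1/r}}\,dP_y(\eta).$$
Integrating in $x$ and using (4.9), we obtain $\int_0^{x_*}\Psi_x(y)\,dx\ll S_r(y)^{1/r}$.

On the other hand, $\Psi_x(y)\ge2\theta'(x)g_y(x)$ almost everywhere, and $g_y$ is nondecreasing. So the last integral is at least $2\varepsilon g_y(x)$ whenever $\theta(x)\le\pi/2-2\varepsilon$. This proves (4.8).

*Step 3: growth of $g_y$ in the interior.* Choose $J=[x_1,x_2]$ with $\theta(x_1)=3\varepsilon$ and $\theta(x_2)=\pi/2-3\varepsilon$. For $y\ge1/\varepsilon$, choose $x_0<x_1$ with $\theta(x_1)-\theta(x_0)=1/y$. Multiply (4.6) at $z=y$ by $\sqrt{ab}$ and integrate over $[x_0,x_1]$. The Cauchy–Schwarz inequality and (4.4) give
$$\frac{D(y)^2}{y^2}\le\int_0^{x_1}(av^2+bu^2)\int_0^{\ell-x_0}(\tilde a\tilde v^2+\tilde b\tilde u^2)=\frac{e^{\pi y+2}}{y^2}\,g_y(x_1)\,\tilde g_y(\ell-x_0).$$
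We have $D(y)^2\ge e^{\pi y}/4$ and $\tilde\theta(\ell-x_0)\le\pi/2-2\varepsilon$. So (4.8) for the reflected system gives $1/g_y(x_1)\ll S_{-r}(y)^{1/r}$. Together with (4.8) and (4.1), this yields
$$\log\frac{g_y(x_2)}{g_y(x_1)}\le\frac14\log\log y+O(1).\tag{4.10}$$

*Step 4: absolute continuity.* For an interval $I$, write $\theta(I):=\int_I\sqrt{ab}$. Let $\mathcal D_j$ be nested partitions of $J$ into $2^j$ intervals with equal values of $\theta(I)$. Each $I\in\mathcal D_j$ has two children $I_\pm\in\mathcal D_{j+1}$.

For large $j$, take $y=2^{j+1}/\theta(J)$, so that $y\,\theta(I_\pm)=1$. At $z=y$, put
$$\varphi:=\frac{u'}u=\frac{yav}u,\qquad\psi:=\frac{v'}v=\frac{ybu}v,\qquad\mathcal E_I:=\int_I(\sqrt\varphi-\sqrt\psi)^2.$$
The last integrand is $(\log g_y)'$. Hence (4.10) gives
$$\sum_{I\in\mathcal D_j}\mathcal E_I\le\frac14\log j+O(1).\tag{4.11}$$

On either child, $\int\sqrt{\varphi\psi}=1$. Consequently $\int\varphi\int\psi\ge1$ and $\int\varphi+\int\psi\le2+\mathcal E_I$. If $X$ is either of these two integrals, then $X+1/X\le2+\mathcal E_I$, and so $|\log X|\le\sqrt{\mathcal E_I}$. Also, the oscillation of $\log(u/v)$ on $I$ is at most
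$$\int_I|\varphi-\psi|\le\sqrt{\mathcal E_I(\mathcal E_I+8)}\le\mathcal E_I+3\sqrt{\mathcal E_I}.$$
Let $\sigma$ be either of the measures $a\,dx$ and $b\,dx$. Since $ya=\varphi u/v$ and $yb=\psi v/u$, we obtain
$$\Delta_I:=\Bigl|\log\frac{\sigma(I_+)}{\sigma(I_-)}\Bigr|\le\mathcal E_I+5\sqrt{\mathcal E_I}.\tag{4.12}$$

We use (4.12) twice. First, by (4.11), $\Delta_I\le2\mathcal E_I+7\le\frac12\log j+O(1)$. So each child carries at most the fraction $1-c'j^{-1/2}$ of $\sigma(I)$, for some $c'>0$. Therefore
$$\max_{I\in\mathcal D_j}\sigma(I)\ll e^{-c'\sqrt j}.\tag{4.13}$$
Since $a+b=1$, the mesh of $\mathcal D_j$ tends to zero.

Second, $\tanh(\Delta_I/2)\le\min(1,\Delta_I/2)\le3\sqrt{\mathcal E_I}$. Let $\sigma_j$ be the measure on $J$ with density $\sqrt{ab}\,\sigma(I)/\theta(I)$ on each $I\in\mathcal D_j$. In total variation,
$$\|\sigma_{j+1}-\sigma_j\|=\sum_{I\in\mathcal D_j}\sigma(I)\tanh\frac{\Delta_I}2\le3\Bigl(\ell\max_{I\in\mathcal D_j}\sigma(I)\sum_{I\in\mathcal D_j}\mathcal E_I\Bigr)^{1/2}.$$
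This is summable by (4.11) and (4.13), so $\sigma_j$ converges in total variation. The limit agrees with $\sigma$ on every interval of every partition, and hence equals $\sigma$ on $J$.

Each $\sigma_j$ vanishes on $\{ab=0\}$. Thus $J\cap\{ab=0\}$ is null for both $a\,dx$ and $b\,dx$, and therefore for Lebesgue measure. Letting $\varepsilon\to0$ and using (4.7) completes the proof. ∎

## 5. KL expansion of multiparameter TRBB

We now choose the factors in (3.1) by dividing each Euler factor of the zeta function among the coordinates. Fix $d\ge2$ and $\delta\in(0,1/d]$. For each odd prime $p$, choose numbers $\alpha_1(p),\dots,\alpha_d(p)\ge\delta$ with sum $1$. Define
$$w_i(n):=\prod_{p^k\,\|\,n}\frac{\alpha_i(p)(\alpha_i(p)+1)\cdots(\alpha_i(p)+k-1)}{k!},\qquad n\in\mathbb O.\tag{5.1}$$

**Theorem 5.1.** *For every such choice, there are time rescales $F_i(t)=\int_0^tf_i^2$ for which the KL eigenvalues of the TRBB (2.3) are exactly*
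$$\frac C{n^2},\quad n\ge2,\qquad\text{where}\quad C=\prod_{i=1}^d\Bigl(\frac2\pi\int_0^1f_i\Bigr)^2=\prod_{i=1}^d\frac{\pi^2}{16L(w_i)L(1/w_i)}.$$
*The multiplicity is $1$ for even $n$ and $\tau_d(n)-1$ for odd $n$. The eigenfunctions are those of Theorem 3.1. Different choices of the $\alpha_i(p)$ give different tuples $(F_1,\dots,F_d)$, and the choice $\alpha_i(p)\equiv1/d$ gives $F_1=\dots=F_d$.*

*Proof.* We have $\sum_kw_i(p^k)t^k=(1-t)^{-\alpha_i(p)}$. The product of these series over $i$ is $(1-t)^{-1}$, so (3.1) holds by multiplicativity.

We check the hypotheses of Theorem 4.1 for $w=w_i$. By (5.1), $\delta/k\le w(p^k)\le1$ for $k\ge1$. Thus (D) applies to $h=w^r$ for $|r|\le1$, with $h$ extended by zero to the even integers. Taking $r=\pm1$ and summing by parts shows that $L(w)$ and $L(1/w)$ are finite.

For $y\ge2$, Mertens' estimate gives $\sum_{y<p\le2^jy}1/p\le\log(j+1)+O(1)$. Hence, by (D),
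$$S_r(y)\ll\sum_{j\ge0}\frac1{4^jy}\sum_{n\le2^jy}h(n)\ll\exp\Bigl(\sum_{2<p\le y}\frac{\alpha_i(p)^r-1}p\Bigr).$$
Since $\delta\le\alpha_i(p)\le1$, it follows that
$$S_r(y)S_{-r}(y)\ll(\log y)^{\delta^r+\delta^{-r}-2}.$$
The exponent is $O(r^2)$ as $r\to0$, so (4.1) holds for small $r>0$.

Theorem 4.1 now provides the $F_i$, and Theorem 3.1 gives the spectrum. All the $w_i(n)$ are positive, so $\dim\mathcal H_n=\tau_d(n)$. Finally, $F_i$ determines $\alpha_i(p)=p^2m_p/m_1$ through its masses. ∎

**Remark 5.2.** For $d=2$, the eigenvalues divided by $C$ begin with
$$2^{-2},\ 3^{-2},\ 4^{-2},\ 5^{-2},\ 6^{-2},\ 7^{-2},\ 8^{-2},\ 9^{-2},\ 9^{-2},\ 10^{-2}.$$
Multiplicities cannot be avoided. For every time rescale, Krein's asymptotic formula [13] states that $j\sqrt{\kappa_j}\to\pi^{-1}\int_0^1f>0$. So the number of eigenvalues of $\mathscr K$ above $x^{-2}$ has order $x(\log x)^{d-1}$, and the same holds for its rank-one perturbation $\mathscr C$. For $d\ge2$, a spectrum contained in $\{C/n^2\}$ must therefore have unbounded multiplicities.

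With general weights, the multiplicities can be removed. We do so by assigning each prime entirely to one coordinate.

**Theorem 5.3.** *For every $d\ge2$, there are atomless weights $\nu_1,\dots,\nu_d$, each positive on every nonempty open subinterval of $(0,1]$, such that the eigenvalues of (2.2) are $1/(k\pi)^2$, $k\ge1$, all simple.*

These weights are not asserted to be finite or absolutely continuous. They correspond to continuous, strictly monotone changes of time on intervals that may be unbounded.

*Proof.* Call a weight *diffuse* if it is atomless and has full support. For a set $\mathcal P$ of odd primes, let $w_{\mathcal P}$ be the indicator of the integers all of whose prime factors lie in $\mathcal P$. By (A), there is a unique weight $\nu_{\mathcal P}$ with profile $(1,w_{\mathcal P})$. Again by (A), the map $\mathcal P\mapsto\nu_{\mathcal P}$ is continuous from the product topology to the vague topology.

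We first show that $\nu_{\mathcal P}$ is diffuse if $\mathcal P$ omits only finitely many odd primes. The argument is the classical Schur algorithm; see [17] for inverse problems with periodic spectral measures. Let $q$ be the product of the omitted primes, and let $\mu$ be the Möbius function. Then
$$h_{w_{\mathcal P}}(z)=\sum_{k\mid q}\frac{\mu(k)}k\tanh\frac{\pi z}{2k}=G(\zeta),\qquad\zeta:=e^{-\pi z/q}.$$
Here $G$ is a real rational function with $G(1)=0$. Its real part is positive in the unit disc and vanishes on the unit circle away from the poles.

We claim that every such $G$ equals $U/D$ for a system in which $a$ and $b$ are positive step functions. Put $\rho:=G(0)>0$. The function $(\rho-G)/(\rho+G)$ is a real finite Blaschke product that vanishes at $0$ and equals $1$ at $1$. Therefore
$$\frac{\rho-G}{\rho+G}=\zeta\,\frac{\rho-G_1}{\rho+G_1},$$
where either $G_1\equiv0$, or $G_1$ has the same properties as $G$ and smaller degree. On an interval $I$ with $a/b=\rho^2$, we have $(\rho v\pm u)'=\pm z\sqrt{ab}\,(\rho v\pm u)$. If $\theta(I)=\pi/(2q)$, then crossing $I$ multiplies $(\rho v-u)/(\rho v+u)$ by $\zeta$. Appending $I$ to the system for $G_1$, which is empty if $G_1\equiv0$, proves the claim by induction.

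Lemma 4.2 now gives a time rescale $F$ with profile $(c,w_{\mathcal P})$. Multiplying a weight by a constant multiplies its eigenvalues by that constant and preserves its masses. By uniqueness, $\nu_{\mathcal P}=\nu_F/c$, which is diffuse.

Next, a weight is diffuse exactly when it charges every open interval with rational endpoints and, for every $k$, has no atom of mass at least $1/k$ in $[1/k,1]$. Each of these countably many conditions is open in the vague topology.

Consider the compact space of all assignments of the odd primes to $d$ classes $\mathcal P_1,\dots,\mathcal P_d$. For each $i$, the assignments with $\nu_{\mathcal P_i}$ diffuse form a $G_\delta$ set. This set is dense, because it contains every assignment that puts all sufficiently large primes in class $i$. By Baire's theorem, some assignment makes all $d$ weights diffuse.

For this assignment, unique factorization gives (3.1) and $\dim\mathcal H_n=1$. By Theorem 3.1, the eigenvalues are $(2k)^{-2}$, $k\ge1$, all simple. It remains to multiply one of the weights by $4/\pi^2$. ∎

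## 6. Rates of bounded variation

In this section, we show that the conclusion of Theorem 5.1 cannot be reached with rescales as regular as those of [5]. The result covers all positive monotone, Lipschitz or step functions $f_i$ on the closed interval $[0,1]$.

**Theorem 6.1.** *Let $d\ge2$, and let $F_i(t)=\int_0^tf_i^2$ be time rescales such that each $f_i$ has bounded variation and $\inf f_i>0$. For $C>0$, let $N_C(x)$ be the number of distinct KL eigenvalues $\lambda\ge x^{-2}$ of (2.3) that are not of the form $C/n^2$ with $n\in\mathbb N$. Then, for every $C>0$,*
$$\limsup_{x\to\infty}\frac{N_C(x)}x>0.$$

We call $\lambda^{-1/2}$ the *frequency* of an eigenvalue $\lambda$. The proof shows that a spectrum of the form $C/n^2$ would force the multiplicities of $\mathscr K$ to be evenly spread. This conflicts with the concentration of the divisor function on a sparse set, the phenomenon behind Erdős' multiplication table theorem [10]. We begin with a standard estimate.

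**Lemma 6.2.** *If $f$ has bounded variation and $\inf f>0$, the frequencies $\omega_1<\omega_2<\cdots$ and eigenfunctions of the kernel $F(s\wedge t)$ satisfy $\omega_j\ge1$, $\omega_j\asymp j$ and $e_j(1)\asymp1$.*

*Proof.* The trace is at most $1$, so $\omega_j\ge1$. The quadratic form is $\int_0^1f^2(s)(\int_s^1g)^2ds$, so the min–max principle and comparison with $f\equiv1$ give $\omega_j\asymp j$.

For a unit eigenfunction $e$ with frequency $\omega$, put $V(t):=\omega\int_t^1e$. Then $e'=\omega f^2V$ and $V'=-\omega e$. For smooth $f$, any solution of these equations satisfies $(e^2+f^2V^2)'=(f^2)'V^2$. So the variation of $\log(e^2+f^2V^2)$ is at most that of $\log f^2$. For general $f$, we mollify $\log f$ and pass to the limit in the solutions with fixed data at $t=1$. This gives $e^2+V^2\asymp e(1)^2$ on $[0,1]$, uniformly in $\omega$. Integrating $(eV)'$ gives $\int f^2V^2=\int e^2=1$, and hence $e(1)\asymp1$. ∎

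*Proof of Theorem 6.1.* Suppose that $N_C(x)=o(x)$, and put $\beta:=C^{-1/2}$. Then only $o(x)$ frequencies of $\mathscr C$ up to $x$ lie outside $\beta\mathbb N$. Throughout, $x$ is sufficiently large.

Let $\Omega_i$ be the set of frequencies of the $i$-th factor of $\mathscr K$. Let $\mathcal S$ be the set of products of tuples in $\Omega_1\times\dots\times\Omega_d$, and let $r(s)$ be the number of tuples with product $s$. Let $W(s)$ be the sum over these tuples of the products of the corresponding values $e(1)^2$. Since the masses sum to $1$, and by Lemma 6.2,
$$\sum_{s\in\mathcal S}\frac{W(s)}{s^2}=1,\qquad W(s)\asymp r(s),\qquad\sum_{s\le x}r(s)\gg x(\log x)^{d-1}.\tag{6.1}$$
For the last bound, restrict $d-1$ coordinates to be at most $x^{1/d}$ and count the remaining one.

The meromorphic function
$$H(z):=\sum_{s\in\mathcal S}W(s)\frac{2z}{s^2-z^2}$$
maps the upper half-plane into itself. Its zeros are real, and one lies between any two consecutive points of $\mathcal S$. For $z>0$ outside $\mathcal S$, (2.1) gives
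$$\langle(\mathscr K-z^{-2})^{-1}R,R\rangle=1-\frac{H(z)}{2z}.$$
So every positive zero $z$ of $H$ is a frequency of $\mathscr C$, with eigenfunction $(\mathscr K-z^{-2})^{-1}R$. Consequently, for some constant $C_0$,
$$\#\{s\in\mathcal S:s\le x\}\le C_0x.\tag{6.2}$$
Every $s$ with $r(s)\ge2$ is also a frequency of $\mathscr C$, since the corresponding eigenspace of $\mathscr K$ contains a nonzero vector orthogonal to $R$.

For a tuple $\xi\in\prod_{j\ne i}\Omega_j$, let $|\xi|$ be the product of its entries. By Lemma 6.2, $\sum_\xi1/|\xi|=\infty$.

*Step 1: many multiplicities are large.* Choose a finite set $T\subset\prod_{j\ne1}\Omega_j$ with $\sum_{\xi\in T}1/|\xi|$ so large that at least $(C_0+1)x$ pairs $(\omega,\xi)\in\Omega_1\times T$ satisfy $\omega|\xi|\le x$. Each $s$ arises from at most $\#T$ such pairs. By (6.2), at least $x/\#T$ points $s\le x$ have $r(s)\ge2$.

All but $o(x)$ of these points lie in $\beta\mathbb N$, and so do all but $o(x)$ of the positive zeros of $H$ below $x+\beta$. Hence the set
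$$\mathcal A_x:=\{s\in\mathcal S\cap\beta\mathbb N:\ s\le x,\ H\text{ has no zero in }(s-\beta,s+\beta)\}$$
has $\#\mathcal A_x\gg x$.

The function $-1/H$ also maps the upper half-plane into itself, and its derivative at $s\in\mathcal S$ is $1/W(s)$. Its Herglotz representation gives a constant $\varrho\ge0$ and numbers $\varrho_t>0$, indexed by the zeros $t$ of $H$, such that
$$\frac1{W(s)}=\varrho+\sum_t\frac{\varrho_t}{(t-s)^2},\qquad\frac1{x|H(ix)|}=\varrho+\sum_t\frac{\varrho_t}{t^2+x^2}.$$
For every zero $t$, we have $\sum_{s\in\mathcal A_x}(t-s)^{-2}\ll x^2/(t^2+x^2)$, as is seen by treating $|t|\le2x$ and $|t|>2x$ separately. Also, $|H(ix)|\ge x^{-1}\sum_{s\le x}W(s)$. Using (6.1), we get
$$\sum_{s\in\mathcal A_x}\frac1{r(s)}\ll\frac x{|H(ix)|}\ll\frac x{(\log x)^{d-1}}.$$
By Markov's inequality, there is $\eta>0$ such that, for all large $x$,
$$\#\{s\in\mathcal S:\ s\le x,\ r(s)\ge\eta(\log x)^{d-1}\}\ge\eta x.\tag{6.3}$$

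*Step 2: few multiplicities are large.* Fix a large constant $A$. For each $i$, choose a finite set $T_i\subset\prod_{j\ne i}\Omega_j$ with $\sum_{\xi\in T_i}1/|\xi|\ge A$. Call $\omega\in\Omega_i$ *good* if $\omega|\xi|\in\beta\mathbb N$ for some $\xi\in T_i$, and *bad* otherwise. Write $r=r_0+r_1$, where $r_0$ counts the tuples with all coordinates good.

If $\omega\in\Omega_i$ is bad and $\xi\in T_i$, then $s=\omega|\xi|$ lies outside $\beta\mathbb N$. So either $r(s)=1$, or $s$ is a frequency counted by $N_C$. The number of such pairs with $\omega|\xi|\le x$ is therefore at most $C_0x+\#T_i\,N_C(x)\le2C_0x$. Partial summation gives
$$A\sum_{\substack{\omega\in\Omega_i\text{ bad}\\ \omega\le x}}\frac1\omega\le3C_0\log x.$$
To count the tuples with product at most $x$ and a bad $i$-th coordinate, first sum over one of the other coordinates, using Lemma 6.2. Each of the remaining $d-2$ coordinates contributes a factor $O(\log x)$. Thus
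$$\sum_{s\le x}r_1(s)\le\frac{C_1}A\,x(\log x)^{d-1},\tag{6.4}$$
where $C_1$ does not depend on $A$.

The good elements of $\Omega_i$ lie in the finitely many sets $(\beta/|\xi|)\mathbb N$, $\xi\in T_i$. Hence $r_0(s)\le\sum_\gamma\tau_d(s/\gamma)$ for a finite list of numbers $\gamma>0$, with $\tau_d$ taken to be zero off the integers. Applying (D) to $h=\tau_d^{1/2}$, we get, for fixed $A$,
$$\sum_{s\le x}r_0(s)^{1/2}\ll x(\log x)^{\sqrt d-1}=o\bigl(x(\log x)^{(d-1)/2}\bigr),\tag{6.5}$$
because $\sqrt d-1<(d-1)/2$ for $d\ge2$.

By (6.4), (6.5) and Markov's inequality, the left side of (6.3) is at most $2C_1x/(A\eta)+o(x)$. For $A>2C_1/\eta^2$, this is a contradiction. ∎

## 7. Test for uniformity

Let $\mathbb F_N$ be the empirical distribution function of an i.i.d. sample $\mathbf X_1,\dots,\mathbf X_N$ in $(0,1]^d$. For a product $\nu=\nu_1\otimes\dots\otimes\nu_d$ of weights, define the weighted CvM statistic
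$$Q_N:=N\int\bigl(\mathbb F_N(\mathbf t)-R(\mathbf t)\bigr)^2\,d\nu(\mathbf t).$$

**Corollary 7.1.** *Under uniformity, $Q_N$ converges in distribution to a random variable $Q$ with the following law.*

1. *For the weights $\nu_{F_i}$ of Theorem 5.1 and $z>0$,*
$$\mathbb E\exp\Bigl(-\frac{z^2Q}{2C}\Bigr)=\Bigl[\frac{\sinh(\pi z/2)}{\pi z/2}\prod_{k\in\mathbb O,\ k\ge3}\Bigl(\cosh\frac{\pi z}{2k}\Bigr)^{\tau_{d-1}(k)}\Bigr]^{-1/2}.$$
2. *For the weights of Theorem 5.3, $Q$ has the law of $\int_0^1B(t)^2dt$, where $B$ is the standard one-parameter bridge.*

*In both cases, $Q_N\to\infty$ almost surely under every fixed non-uniform distribution.*

*Proof.* Under uniformity, $\mathbf 1_{\{\mathbf X_1\le\,\cdot\,\}}$ is a random element of $L^2(\nu)$ with second moment $\int R\,d\nu<\infty$ and covariance (2.2). The central limit theorem in Hilbert space gives $Q=\sum_j\lambda_jZ_j^2$, where the $\lambda_j$ are the eigenvalues of $\mathscr C$ and the $Z_j$ are independent standard normal variables. This proves the second statement.

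The first follows from $\mathbb E e^{-sZ_j^2/2}=(1+s)^{-1/2}$, the product formulas for $\sinh$ and $\cosh$, and the identity
$$\tau_d(n)-1=\sum_{k\mid n,\ k>1}\tau_{d-1}(k).$$

If the sample has distribution function $G\ne R$, Fatou's lemma gives $\liminf Q_N/N\ge\int(G-R)^2d\nu$ almost surely. This integral is positive because $G$ is right-continuous and $\nu$ has full support. ∎

## 8. Conclusion

The eigenvalue formula $C/n^2$ of [5] extends to the $d$-parameter Brownian bridge in every dimension, for an infinite-parameter family of absolutely continuous coordinatewise time rescales. For $d\ge2$, it fails whenever all the $f_i$ have bounded variation and are bounded away from zero. With general atomless weights, even the simple spectrum of the standard bridge is attained, so the univariate CvM critical values apply asymptotically in every dimension.

Two questions remain open. We do not know whether the $f_i$ in Theorem 5.1 can be replaced by functions that are bounded above and away from zero. Also, the partition of the primes in Theorem 5.3 comes from a category argument, and it would be useful to identify an explicit one.
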